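# The Estimator Table Is Necessary: Tight Memory–Sample Trade-offs for Finite-sum Coupled Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for finite-sum coupled compositional optimization (FCCO), $\min_w\frac1m\sum_{i=1}^m f_i(g_i(w))$ with $g_i:\mathbb R^d\to\mathbb R^p$, keep a running estimate of every $g_i$. For ordinary finite sums, such a table can be removed without loss in rate. Can it be removed here? We prove that it cannot. In sufficiently high dimension, every randomized algorithm with at most $cmp$ bits of memory, for a universal $c>0$, needs $\Omega(\epsilon^{-4})$ samples to find an $\epsilon$-stationary point, even under average smoothness. With the table, $O(m\epsilon^{-3})$ samples suffice. When each $g_i$ averages $n$ terms, the corresponding bounds are $\Omega(n\sqrt m\,\epsilon^{-2})$ and $O(mn+m\sqrt n\,\epsilon^{-2})$. Both lower bounds are attained by methods that store only a few vectors. The finite-sum separation also holds for scalar inner functions and known outer functions, if the variance of the sampled values is unrestricted.

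## 1 Introduction

We study the FCCO problem (Wang and Yang, 2022)

$$\min_{w\in\mathbb R^d}F(w):=\frac1m\sum_{i=1}^m f_i(g_i(w)),\qquad g_i(w)=\mathbb E\,g_i(w;\xi)\in\mathbb R^p,\tag{1}$$

and its finite-sum version

$$\min_{w\in\mathbb R^d}F(w):=\frac1m\sum_{i=1}^m f_i\Big(\frac1n\sum_{j=1}^n g_i(w;j)\Big).\tag{2}$$

Inserting a noisy value of $g_i$ into $\nabla f_i$ biases the gradient. The standard remedy is a table $(u^1,\dots,u^m)$ in which $u^i$ tracks $g_i(w_t)$. The MSVR estimator of Jiang et al. (2022, 2026) updates this table with a variance-reducing correction. For smooth non-convex objectives it gives the rates $m\epsilon^{-3}$ for (1) and $m\sqrt n\,\epsilon^{-2}$ for (2).

The table holds $mp$ numbers, so it grows with the number of tasks or data points. This cost is a recognized concern in contrastive learning (Yuan et al., 2022). One might expect it to be avoidable, since SVRG (Johnson and Zhang, 2013) removed the gradient table of SAG (Le Roux et al., 2012). We therefore ask:

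*Can the rates of MSVR be reached without storing an estimate for most of the blocks?*

The answer is no, and we determine the optimal rates without a table. Our contributions are:

- For (1), the sample complexity is $\Theta(\epsilon^{-4})$ at every memory size from $\widetilde O(d+p)$ to $cmp$. Below the size of the table, average smoothness does not improve the exponent of $\epsilon$, and storing a small constant fraction of the table does not help.
- For (2), the complexity in the same range is $\Theta(n\sqrt m\,\epsilon^{-2})$, already in polynomial dimension. It is optimal to recompute each inner function whenever it is needed.
- For (2) with $p=1$, and with the identity and the sine as the only outer functions, beating $n\sqrt m\,\epsilon^{-2}$ requires $\Omega(m)$ bits. This can be nearly quadratic in $d$.

**Table 1:** Sample complexities for non-convex FCCO. The last column is the MSVR rate.

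| Lower bound | Setting | $\widetilde O(d+p)$ to $cmp$ bits | $\widetilde O(d+mp)$ bits |
|---|---|---|---|
| Theorem 1 | (1), high dimension | $\Theta(\epsilon^{-4})$ | $O(m\epsilon^{-3})$ |
| Theorem 3 | (2), polynomial dimension | $\Theta(n\sqrt m\,\epsilon^{-2})$ | $O(mn+m\sqrt n\,\epsilon^{-2})$ |
| Theorem 5 | (2), $p=1$, no value-variance bound | $\Theta(n\sqrt m\,\epsilon^{-2})$ | $O(mn+m\sqrt n\,\epsilon^{-2})$ |

## 2 Related Work

### 2.1 Compositional Optimization

**FCCO.** SOX (Wang and Yang, 2022) and MSVR both keep the full table. Wang and Yang (2025) prove lower bounds for convex FCCO within a block-coordinate update scheme. The non-convex rates have been compared with single-level lower bounds of order $\epsilon^{-3}$ (Arjevani et al., 2023) and $\sqrt{mn}\,\epsilon^{-2}$ (Fang et al., 2018). These bounds do not involve memory and lie below the MSVR rates. We know of no earlier memory lower bound for FCCO.

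**Conditional stochastic optimization.** Methods for infinitely many blocks keep no table. Multilevel Monte Carlo gives $\widetilde O(\epsilon^{-4})$ for smooth outer functions (Hu et al., 2021). He and Kasiviswanathan (2023) obtain $O(\epsilon^{-3.5})$ under bounds on higher derivatives and moments. Theorem 1 shows that, in high dimension, a table-free improvement of this kind needs extra assumptions.

### 2.2 Lower Bound Techniques

**Memory.** Our model comes from Woodworth and Srebro (2019). Trade-offs for non-smooth convex minimization were proved by Marsden et al. (2022) and strengthened by Blanchard et al. (2023), Chen and Peng (2023) and Menart et al. (2026). Like Marsden et al., we force the algorithm to relearn the same data in every phase. The counting over memory states follows Borodin and Cook (1982).

**Stationary points.** We use random embeddings and a bounded radial map as in Carmon et al. (2020). Peng et al. (2026) proved the $\Omega(\sqrt m\,\epsilon^{-2})$ bound for $m$ individually smooth components, using an average signal $\sqrt m$ times weaker than each component. Theorems 3 and 5 use the same scaling. Their new content is the additional factor $n$ under limited memory.

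## 3 Multi-block Chains

The lower bound faces two obstacles. First, a few stored blocks usually approximate the average of all blocks, so the instance must make every small set of blocks useless after a short time. Second, the part of a smooth $f_i$ that needs $g_i$ to accuracy $\epsilon$ has size only $O(\epsilon^2)$. Almost all of the decrease in $F$ must therefore come from a function that is cheap to query, and this function must not reveal the way forward.

Throughout, $c$ and $C$ denote positive universal constants, $m\ge4$, and $P_V$ is the Euclidean projection onto $V$. Except in Appendix E, $k=\lfloor m/4\rfloor$. A function is *$K$-regular* if it is bounded by $K$, $K$-Lipschitz and $K$-smooth. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$.

### 3.1 Operators That Cannot Be Reused

Give functions on $\{\pm1\}^m$ the inner product $\langle y,y'\rangle=\mathbb E_\omega\, y(\omega)y'(\omega)$, with $\omega$ uniform. Let $H$ be the space of multilinear polynomials of degree at most $k$. Write $y^{(i)}$ for $y$ with its $i$-th argument negated, and define

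$$A_iy=P_H\big(\mathbb 1\{\omega_i=1\}\,y^{(i)}\big),\qquad y\in H.$$

These are the raising operators of the cube, compressed to $H$. For $|I|\le k$, let $H^I_j\subseteq H$ consist of the functions that depend only on $\omega_I$ and vanish unless at least $j$ entries of $\omega_I$ equal $1$. Thus $\mathbf 1\in H_0^I$ and $H^I_{k+1}=\{0\}$.

**Lemma 1.** *We have $\|A_i\|\le1$ and $\frac1m\sum_i\langle y,A_iy\rangle\ge\frac14\|y\|^2$ on $H$. If $i\in I$, then $A_iH^I_j\subseteq H^I_{j+1}$ and $A_i^\top H^I_{j+1}\subseteq H^I_j$.*

**Proof.** The norm bound is immediate. By symmetry, $\langle y,A_iy\rangle=\frac12\langle y,y^{(i)}\rangle$. In the Fourier basis this gives

$$\frac1m\sum_i\langle y,A_iy\rangle=\frac12\sum_{|J|\le k}\Big(1-\frac{2|J|}m\Big)\hat y(J)^2\ge\frac14\|y\|^2.$$

The projection $P_H$ fixes every function of $\omega_I$. On such functions, $A_i$ moves values from $\omega_i=-1$ to $\omega_i=1$, and $A_i^\top$ moves them back. ∎

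**Remark:** A product of $k+1$ operators with at most $k$ distinct indices annihilates $\mathbf 1$. Yet the average of all $m$ operators shrinks no vector by more than a factor of four.

### 3.2 The Chain

We next build functions on which the visible subspace passes through $N$ phases, each requiring $k$ distinct blocks.

**Definition 1.** An *$(N,T,r)$-chain* consists of a Euclidean space $X$, functions $e,h_1,\dots,h_m$ on $X$, and subspaces $V(s,I)$ for $s\in[N]$ and $I\subseteq[m]$ with $|I|\le k$. Writing $\bar h=\frac1m\sum_ih_i$, we require:

- **(P1)** $e$ is $2$-smooth and $\sqrt{2T}$-Lipschitz, with $e(0)=0$. Each $h_i$, and also $r\bar h$, is $K_0$-regular.
- **(P2)** $V(s,I)\subseteq V(s',I')$ if $s<s'$, or if $s=s'$ and $I\subseteq I'$. The map $\nabla e$ sends $V(s,I)$ into itself, and so does $\nabla h_i$ for $i\in I$.
- **(P3)** The function $\Phi=\frac12\|\cdot\|^2-e+\kappa r\bar h$ has $\|\nabla\Phi(x)\|>\kappa/8$ whenever $x$ is within distance $1/2$ of some $V(s,I)$.
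- **(P4)** There is a norm $\|\cdot\|_\diamond\le\Lambda\|\cdot\|$ with $\|z\|_\diamond\ge\|P_Vz\|_\diamond+\|z-P_Vz\|$ for all $z$ and all $V=V(s,I)$.

**Lemma 2.** *There are universal $K_0\ge1$ and $0<\kappa\le1/(10K_0)$ such that, for every $N$, there are chains with*

*(a) $r=1$, $\ T=N(k+1)$, $\ \dim X\le2^mT$ and $\Lambda=5m2^m\sqrt T$;*

*(b) $r=\sqrt m$, $\ T=N$, $\ \dim X=(m+1)T$ and $\Lambda=\sqrt{\dim X}$.*

**Remark:** The function $\frac12\|\cdot\|^2-e$ carries the decrease, but has many degenerate critical points. The bounded term $\bar h$ tilts it enough to remove those that precede the end of the chain.

### 3.3 Removing Small Leaks

Property (P2) concerns points lying exactly in $V(s,I)$. An algorithm could still learn hidden directions from a small perturbation. The next lemma prevents this for all the subspaces at once. It combines a regularization in the style of Lasry and Lions (1986) with a decomposable norm in the spirit of Negahban et al. (2012).

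**Lemma 3.** *Assume (P4). Let $h$ be $L$-smooth on $X$, and let $\tau>0$. There is a $3L$-smooth $\tilde h$ with $\tilde h(0)=h(0)$ and $\|\nabla\tilde h-\nabla h\|\le3L\Lambda\tau$ such that, for every $V=V(s,I)$ with $\nabla h(V)\subseteq V$,*

$$\tilde h(x)=\tilde h(P_Vx)\quad\text{whenever }\operatorname{dist}(x,V)<\tau.$$

## 4 Memory Bounds for the Non-convex FCCO Problem

### 4.1 Notations and Assumptions

We use the assumptions of Jiang et al. (2026), with all constants set to one. Jacobians are $p\times d$ matrices with the operator norm.

**Assumption 1.** Every $f_i$ and $g_i$ is $1$-Lipschitz and $1$-smooth, and $F(0)-\inf F\le1$.

**Assumption 2.** Sampled values and Jacobians are unbiased, with (i) $\mathbb E\|g_i(w;\xi)-g_i(w)\|^2\le1$ and (ii) $\mathbb E\|\nabla g_i(w;\xi)-\nabla g_i(w)\|^2\le1$.

**Assumption 3.** Both $\mathbb E\|g_i(w;\xi)-g_i(w';\xi)\|^2$ and $\mathbb E\|\nabla g_i(w;\xi)-\nabla g_i(w';\xi)\|^2$ are at most $\|w-w'\|^2$.

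An *inner query* names a block $i$ and up to two points. It returns $g_i(\cdot;\xi)$ and $\nabla g_i(\cdot;\xi)$ at those points, for one common $\xi$. In (1) the sample $\xi$ is fresh, and in (2) the algorithm chooses it. An *outer query* returns $f_i(u)$ and $\nabla f_i(u)$ for a chosen pair $(i,u)$.

**Definition 2.** An *$M$-bit algorithm* keeps a state in $\{0,1\}^M$. In each round it chooses a query, or its output $\hat w$, as a measurable function of the state, the round number and a random seed. The next state is any measurable function of these data and the answer. The algorithm has *sample complexity* $S$ if, on every instance of the class, it makes at most $S$ inner queries and $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$.

The seed, the computation within a round and the outer queries are all free. We only require some bound $Q\ge2$ on the total number of rounds.

For upper bounds we also assume $\mathbb E\|g_i(0;\xi)\|^2\le B^2$ for some $B\ge1$, so that values can be stored. The notation $\widetilde O$ hides powers of $\log(mnB/\epsilon)$, with $n$ omitted for (1). It hides no dependence on $d$ or $p$.

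### 4.2 The Main Results

**Theorem 1.** *Let $4\le m\le c\epsilon^{-2}$, $\ d\ge C^m\epsilon^{-9}\log Q$ and $p\ge2d$. Under Assumptions 1–3, every algorithm for (1) with $M\le cmp$ bits has sample complexity at least $c\epsilon^{-4}$.*

The hard inner functions are affine: $g_i(w)=(w,\lambda\theta_i)$, where $\lambda=\Theta(\epsilon)$ and $\theta_i$ is a random unit vector that we call a *key*. The outer function $f_i$ exposes $h_i$ only when it is given an approximation of $\theta_i$. Storing a key takes $\Omega(p)$ bits, and recovering it takes $\Omega(\epsilon^{-2})$ samples. Chain (a) has $\Omega(\epsilon^{-2}/m)$ phases, and each phase needs $\Omega(m)$ keys.

**Theorem 2.** *Under Assumptions 1–3, problem (1) can be solved with $O(\epsilon^{-4})$ queries and $\widetilde O(d+p)$ bits. It can also be solved with $O(m\epsilon^{-3})$ queries and $\widetilde O(d+mp)$ bits.*

**Remark:** The first rate is that of Hu et al. (2021) with the logarithms removed, and the second is the MSVR rate. We include proofs to place both in the model of Theorem 1. Together the theorems show a threshold: for $m\ll1/\epsilon$, enlarging a memory of $cmp$ bits by a polylogarithmic factor reduces the complexity by a factor $\Omega(1/(m\epsilon))$.

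## 5 Memory Bounds for the Finite-sum Structure

Chain (b) gives the corresponding result for (2).

**Theorem 3.** *Let $m\ge4$, $\ \epsilon\le c/\sqrt{mn}$, $\ d\ge C\epsilon^{-11}\log Q$ and $p\ge2d$. Under Assumptions 1–3, every algorithm for (2) with $M\le cmp$ bits has sample complexity at least $cn\sqrt m\,\epsilon^{-2}$.*

**Remark:** Taking $n=\Theta(1/(m\epsilon^2))$ gives an $\Omega(\epsilon^{-4}/\sqrt m)$ bound for (1) in polynomial dimension. This exceeds the MSVR rate when $m\ll\epsilon^{-2/3}$.

**Theorem 4.** *Under Assumptions 1, 2(ii) and 3, problem (2) can be solved with $O(mn+n\sqrt m\,\epsilon^{-2})$ queries and $\widetilde O(d+p)$ bits. It can also be solved with $O(mn+m\sqrt n\,\epsilon^{-2})$ queries and $\widetilde O(d+mp)$ bits.*

## 6 Memory Bounds for Scalar Inner Functions

In many applications, $p=1$ and the outer functions are explicit. The table remains necessary in this case. We work in the class of Theorem 4, which does not restrict the variance of sampled values.

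**Theorem 5.** *Let $p=1$, $\ m\ge4$, $\ \epsilon\le c/\sqrt m$ and $C\epsilon^{-2}m^{-1/2}\log(mn)\le d\le cm$. Let $f_i(u)=\sin u$ for $i\le m/2$, and $f_i(u)=u$ otherwise. Under Assumptions 1, 2(ii) and 3, every algorithm for (2) with $M\le cm$ bits has sample complexity at least $cn\sqrt m\,\epsilon^{-2}$.*

**Remark:** The hard instances have $B=O(n)$, so Theorem 4 matches this bound. For example, take $\epsilon=\Theta(m^{-1/2})$, $n=m^2$ and $d=\Theta(\sqrt m\log m)$. With the table, $O(1)$ passes over the data suffice. With $cm=\widetilde\Theta(d^2)$ bits, $\Omega(\sqrt m)$ passes are needed.

## 7 Conclusion

In the worst case, the rates of MSVR require memory proportional to its table. Below that size, multilevel Monte Carlo and exact recomputation give the optimal rates.

The results leave several cases open. Theorem 1 uses dimension exponential in $m$, and our bound in polynomial dimension loses a factor $\sqrt m$. Theorems 1 and 3 access the outer functions through an oracle. Theorem 5 has known outer functions but does not impose Assumption 2(i).

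## Appendix A. Proof of Lemma 2

**The common part.** In both chains, $X$ is an orthogonal sum of *cells*, grouped into $N$ consecutive phases. Cell $a$ has a radius $R_a$ and a closed convex cone $\mathcal C_a$, any two elements of which have non-negative inner product. We will have $\sum_aR_a^2\le2T$, and the last cell will have radius $1$. Put

$$\mathcal K=\{z:\ z_a\in\mathcal C_a,\ \|z_a\|\le R_a\text{ for all }a\},\qquad e(x)=\max_{z\in\mathcal K}\ \langle x,z\rangle-\tfrac14\|z\|^2.$$

Then $\nabla e(x)=P_{\mathcal K}(2x)$, which gives (P1) for $e$.

The space $V=V(s,I)$ will contain all phases before $s$. It will vanish in the last cell of phase $s$ and in all later cells, and it will satisfy $P_V\mathcal K\subseteq\mathcal K$. For $x\in V$ and $z\in\mathcal K$, the point $P_Vz$ is at least as close to $2x$ as $z$ is. Hence $\nabla e(V)\subseteq V$.

Let $Z=\{z\in\mathcal K:\|z_a\|\in\{0,R_a\}\text{ for all }a\}$. We will verify the following property in both chains.

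> **(T)** If the last cell of $x^*\in Z$ is zero, there is a unit vector $v\in\prod_a\mathcal C_a$, supported on the zero cells of $x^*$, with $\langle r\nabla\bar h(x^*),v\rangle\le-1/4$.

We first show that (T) implies (P3). Let $q=\frac12\|\cdot\|^2-e$. Write $x_a=x_a^++x_a^-$, where $x_a^+=P_{\mathcal C_a}x_a$. The remainder $x_a^-$ is orthogonal to $x_a^+$ and lies in the polar cone. Projection onto $\mathcal K$ projects each cell onto its cone and then onto its ball. This gives two cases.

- If $\|x_a^+\|\le R_a/2$, then $\nabla_aq(x)=x_a^--x_a^+$. Set $x_a^*=0$.
- Otherwise, set $x_a^*=R_ax_a^+/\|x_a^+\|$. Then $\nabla_aq(x)=x_a-x_a^*$.

Thus $x^*\in Z$ and $\|x-x^*\|=\|\nabla q(x)\|$.

Suppose that $x$ is within $1/2$ of some $V(s,I)$ and that $\|\nabla\Phi(x)\|\le\kappa/8$. Then the last cell of $x^*$ is zero, and $\|x-x^*\|\le(K_0+1)\kappa$. Take $v$ from (T). The first case above gives $\langle\nabla q(x),v\rangle\le0$. With $\kappa=1/(10K_0(K_0+1))$, we obtain the contradiction

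$$\langle\nabla\Phi(x),v\rangle\le\kappa\big(-\tfrac14+K_0(K_0+1)\kappa\big)<-\kappa/8.$$

**The gates.** Let $x_1,\dots,x_T$ be the cells of radius $1$, in order. Define

$$W_t=\chi(\delta_t),\qquad\delta_t(x)=\sum_{j<t}(\|x_j\|^2-1)^2+\|x_t\|^2.$$

The closed sets $\{\delta_t\le1/4\}$ are disjoint. Indeed, the $t$-th set requires $\|x_t\|^2\le1/4$, while later sets require $\|x_t\|^2\ge1/2$. On the $t$-th set, $\|\nabla\delta_t\|^2\le6$ and $\|\nabla^2\delta_t\|\le14$. So $W_t$ is $C$-regular. In each cell, $\nabla W_t(x)$ is a multiple of that cell of $x$.

**Chain (a).** Each phase has $k+1$ cells. Each cell is a copy of $H$, with radius $1$ and the cone of pointwise non-negative functions. Let $y_t=\mathbf 1$ if cell $t$ starts a phase, and $y_t=x_{t-1}$ otherwise. Set

$$h_i(x)=-\sum_tW_t(x)\,\langle x_t,A_iy_t\rangle.$$

The summands have disjoint supports, on which $\|x_t\|,\|y_t\|\le2$. This proves (P1).

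In the $j$-th cell of phase $s$, let $V(s,I)$ equal $H_j^I$. Projection onto $H^I_j$ is conditional expectation given $\omega_I$, followed by multiplication by an indicator. It preserves non-negativity, so $P_V\mathcal K\subseteq\mathcal K$. Near a point of $V(s,I)$, all gates of later phases vanish. Lemma 1 and the form of $\nabla W_t$ then give (P2).

For (T), let $t$ be the first zero cell of $x^*$. Then $W_t=1$ near $x^*$. Let $v$ equal $y_t(x^*)$ in cell $t$ and zero elsewhere, and apply Lemma 1.

For (P4), sum the following norm over the cells:

$$\|y\|_\diamond=(2m+1)\sum_\omega|y(\omega)|+\sum_i\|y-y^{(i)}\|.$$

It lies between $\|y\|$ and $5m2^m\|y\|$. Passing from $y$ to $y'=\mathbb E[y\mid\omega_I]$ increases neither the first sum nor any term of the second. It removes the terms with $i\notin I$, whose total is at least $\|y-y'\|$ by the Fourier expansion.

Next, pass from $y'$ to its product $y''$ with an indicator. The first part falls by at least $(2m+1)\|y'-y''\|$, and the second rises by at most $2m\|y'-y''\|$. The triangle inequality now gives (P4).

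**Chain (b).** Phase $s$ has $m$ scalar cells $y_s=(y_{s,1},\dots,y_{s,m})$ of radius $m^{-1/2}$, followed by one scalar cell $x_s$ of radius $1$. All cones are $[0,\infty)$. Define

$$\Gamma(y)=\chi\Big(\frac1m\sum_j\chi(my_j^2)\Big),\qquad h_i=-\sum_sW_s\,\chi\big(\|y_s\|^2/16\big)\Big[y_{s,i}+\frac{\Gamma(y_s)\,x_s}{\sqrt m}\Big].$$

The average inside $\Gamma$ has gradient entries $O(m^{-1/2})$ and a bounded diagonal Hessian. So $\Gamma$ is $C$-regular, and hence so is $h_i$. In $\sqrt m\,\bar h$, the bracket becomes $m^{-1/2}\sum_jy_{s,j}+\Gamma(y_s)x_s$, so this function is $C$-regular too.

Within phase $s$, let $V(s,I)$ be spanned by the coordinates $y_{s,i}$ with $i\in I$. Clearly $P_V\mathcal K\subseteq\mathcal K$. Near a point of this space, $\Gamma(y_s)$ and all later gates vanish, which gives (P2). The $\ell_1$ norm gives (P4).

For (T), take the first $s$ with $x_s^*=0$. Both cutoffs in the $s$-th summand equal $1$ near $x^*$. If at least $m/8$ entries of $y_s^*$ vanish, let $v$ be their normalized indicator. The derivative of $r\bar h$ along $v$ is then at most $-1/\sqrt8$. Otherwise $\Gamma(y_s^*)=1$, and the derivative along $x_s$ is $-1$. ∎

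## Appendix B. Proof of Lemma 3

Let $\mathcal B$ be the compact convex set with support function $\tau\|\cdot\|_\diamond$. It lies in the ball of radius $\Lambda\tau$. For a convex $L'$-smooth function $G$, define

$$G^\tau(x)=\min_{b\in\mathcal B}G(x-b)=\sup_z\ \big[\langle x,z\rangle-G^*(z)-\tau\|z\|_\diamond\big].$$

The conjugate of $G^\tau$ is $1/L'$-strongly convex, so $G^\tau$ is $L'$-smooth. If $b$ attains the minimum at $x$, then $G(\cdot-b)$ touches $G^\tau$ from above at $x$. Hence $\nabla G^\tau(x)=\nabla G(x-b)$, which is within $L'\Lambda\tau$ of $\nabla G(x)$.

Suppose that $\nabla G(V)\subseteq V$, and write $P=P_V$. Convexity gives

$$G(x)\ge G(Px)+\langle\nabla G(Px),x-Px\rangle=G(Px).$$

Therefore $G^*(Pz)\le\sup_x[\langle Px,z\rangle-G(Px)]\le G^*(z)$. By (P4), replacing $z$ by $Pz$ increases the expression in the supremum by at least $(\tau-\|x-Px\|)\|z-Pz\|$. When $\|x-Px\|<\tau$, we may thus restrict the supremum to $V$. This gives $G^\tau(x)=G^\tau(Px)$.

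Now take $\tilde h=(h+\frac L2\|\cdot\|^2)^\tau-(\frac L2\|\cdot\|^2)^\tau$, plus the constant that makes $\tilde h(0)=h(0)$. ∎

## Appendix C. Proof of Theorems 1 and 3

**Embedding.** Take a chain from Lemma 2, and put $D=\dim X$ and $R=4\sqrt T$. Apply Lemma 3 to $e$ and to every $h_i$, with $\tau=c/(\Lambda r\sqrt T)$ for a small $c$.

Let $U:X\to\mathbb R^d$ be a uniformly random isometry. Let $\psi$ be a $1$-Lipschitz radial map that is the identity on the ball of radius $R$, has norm at most $2R$, and has a $(C/R)$-Lipschitz derivative. Let $\rho_R(w)=\int_0^{\|w\|}\min(t,R)\,dt$. Define

$$\Psi_0(w)=\rho_R(w)-\tilde e(U^\top\psi(w)),\qquad\Psi_i(w)=\kappa\,\tilde h_i(U^\top\psi(w)),\qquad\Psi=\Psi_0+\frac rm\sum_{i=1}^m\Psi_i.$$

By (P1) and Lemma 3, $\Psi_0$ is $C$-smooth and $C\sqrt T$-Lipschitz, each $\Psi_i$ is $C$-regular, and $\Psi(0)-\inf\Psi\le CT$.

If $\|w\|\ge R$, then $\|\nabla\Psi(w)\|\ge4\sqrt T-\sqrt{2T}-1\ge1$. If $\|w\|<R$, then $U^\top\nabla\Psi(w)$ is within $\kappa/40$ of $\nabla\Phi(U^\top w)$. So (P3) gives

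$$\operatorname{dist}\big(U^\top\psi(w),V(s,I)\big)<\tau\quad\Longrightarrow\quad\|\nabla\Psi(w)\|>\kappa/10.\tag{3}$$

**The instance.** Let $\ell=p-d\ge p/2$. Draw independent uniform keys $\theta_i\in\{\pm\ell^{-1/2}\}^\ell$. For $n\le\ell$, partition $[\ell]$ into $n$ groups of size at most $2\ell/n$. Let $\theta_{ij}$ equal $\theta_i$ on group $j$ and zero elsewhere. Set

$$g_i(w;j)=(w,\ \lambda n\theta_{ij}),\qquad f_i(w,u)=c_0\lambda^2\Big[\frac{\Psi_0(w/\lambda)}r+\chi\big(\|u/\lambda-\theta_i\|^2\big)\,\Psi_i(w/\lambda)\Big].$$

Then $g_i(w)=(w,\lambda\theta_i)$ and $F(w)=c_0\lambda^2\Psi(w/\lambda)/r$. The Jacobians are constant, and the variance of the values is at most $\lambda^2n$.

The function $f_i$ is $Cc_0$-smooth and $Cc_0\lambda(1+\sqrt T/r)$-Lipschitz. The initial gap is at most $Cc_0\lambda^2T/r$. For a small universal $c_0$, Assumptions 1–3 therefore hold whenever

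$$n\lambda^2\le1\qquad\text{and}\qquad T\le r/\lambda^2.\tag{4}$$

Choose $\lambda=20r\epsilon/(c_0\kappa)$. The conclusion of (3) then says that $\|\nabla F(\lambda w)\|>2\epsilon$.

We let the algorithm choose $j$. This covers (1) as well, since $j$ can be drawn from the seed. An outer query $(i,(w,u))$ *opens* block $i$ if $\|u/\lambda-\theta_i\|\le1/2$. If it does not, its answer is determined by $\Psi_0$.

**Lemma 4.** *Suppose that $M\le kp/100$ and $\ln Q\le p/100$. With probability at least $1-e^{-p/40}$, every interval of rounds in which $k$ distinct blocks are opened contains more than $kn/200$ inner queries.*

**Proof.** Condition on $U$ and the seed. Two keys in a common ball of radius $1/2$ have inner product at least $1/2$. By Hoeffding's inequality, a query chosen independently of $\theta_i$ opens block $i$ with probability at most $e^{-\ell/8}\le e^{-p/16}$.

An inner answer is determined by the query and at most $2p/n$ bits. Fix a starting round, a memory state, a string of $\lfloor kp/100\rfloor$ bits, and rounds $t_1<\dots<t_k$. Run the algorithm from that round and state under the following artificial rules.

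- Inner queries are answered from successive bits of the string.
- At round $t_j$, the query must be an outer query to an unmarked block. Otherwise the run stops. That block is then marked.
- Outer queries to marked blocks are answered truthfully. All others are answered as if they did not open their block.

The query at round $t_j$ depends only on the keys of previously marked blocks. So all $k$ of these queries open their blocks with probability at most $e^{-kp/16}$.

Suppose that the true run has an interval violating the claim. Let $t_j$ be the round of that interval in which the $j$-th distinct block is first opened. Up to $t_k$, the true run then coincides with one of the artificial runs. A union bound shows that this has probability at most

$$Q^{k+1}\,2^{M+kp/100}\,e^{-kp/16}\le e^{-p/40}.\qquad∎$$

**Progress.** Attach to the run a pair $(s,I)$, initially $(1,\emptyset)$. When a query opens block $i$, move to $(s,I\cup\{i\})$ if $|I\cup\{i\}|\le k$, and to $(s+1,\{i\})$ otherwise. By (P2), the spaces $V(s,I)$ increase along the run.

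**Lemma 5.** *Suppose that $d\ge D+8R^2D\tau^{-2}\ln(20D(Q+1))$. With probability at least $0.9$, either $s$ exceeds $N$ or $\|\nabla F(\hat w)\|>2\epsilon$.*

**Proof.** Condition on the keys and the seed. Consider an ideal run that answers each outer query with $U^\top$ replaced by $P_VU^\top$, where $V$ is the space after the update. Stop this run if $s$ exceeds $N$.

Let $V'$ be the space before a given outer query, or before the output. Let $\lambda w$ be the $\mathbb R^d$-part of that query or output. The ideal history depends on $U$ only through $U|_{V'}$. Inductively, given the history and $U|_{V'}$, the restriction of $U$ to $V'^\perp$ is a uniform isometry into $(UV')^\perp$. For each vector $b$ in an orthonormal basis of $V'^\perp$, the spherical cap bound gives

$$\Pr\big(|\langle Ub,\psi(w)\rangle|\ge\tau/\sqrt D\big)\le2\exp\Big(-\frac{(d-D)\tau^2}{8R^2D}\Big).$$

By a union bound, with probability at least $0.9$ we have $\operatorname{dist}(U^\top\psi(w),V')<\tau$ at every outer query and at the output. The same then holds for $V\supseteq V'$.

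The space $V$ is invariant under $\nabla e$. It is also invariant under $\nabla h_i$ if the query opens block $i$. The identity in Lemma 3 holds on an open set, so the true and ideal values and gradients agree. The two runs therefore coincide, and (3) applies to the output. ∎

**Completing the proof.** If $s$ exceeds $N$, the run contains $N$ disjoint intervals that each open $k$ distinct blocks. Suppose that the algorithm makes at most $Nkn/200$ inner queries. By Lemmas 4 and 5, $\|\nabla F(\hat w)\|>2\epsilon$ with probability at least $0.8$. Hence $\mathbb E\|\nabla F(\hat w)\|>\epsilon$ on some fixed instance.

For Theorem 1, use chain (a) with $n=\lfloor\lambda^{-2}\rfloor$ and $N=\lfloor\lambda^{-2}/(k+1)\rfloor\ge1$. Then (4) holds, $Nkn=\Omega(\epsilon^{-4})$, and $R^2D\tau^{-2}=O(m^28^m\epsilon^{-8})$.

For Theorem 3, use chain (b) with $N=\lfloor\sqrt m\,\lambda^{-2}\rfloor$. Then (4) holds because $\epsilon\le c/\sqrt{mn}$. Also $Nkn=\Omega(n\sqrt m\,\epsilon^{-2})$ and $R^2D\tau^{-2}=O(m\epsilon^{-8})$.

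In both cases, the stated bounds on $M$, $d$ and $p$ imply $n\le\ell$ and the hypotheses of Lemmas 4 and 5. ∎

## Appendix D. Proof of Theorems 2 and 4

Starting from $0$, take $\lceil\eta^{-2}\rceil$ steps $w_{t+1}=w_t-\eta z_t/\|z_t\|$, staying put if $z_t=0$. Since $F$ is $2$-smooth,

$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|z_t-\nabla F(w_t)\|+\eta^2.$$

If $\mathbb E\|z_t-\nabla F(w_t)\|=O(\eta)$ for all $t$, a uniformly chosen iterate has expected gradient norm $O(\eta)$. We then set $\eta=c\epsilon$.

All four methods use the SPIDER tracker (Fang et al., 2018). Let $G(a;\zeta)$ have variance $O(v^2)$ and be $O(1)$-Lipschitz in $a$ in mean square. Let $a_t$ be adapted, with $\mathbb E\|a_t-a_{t-1}\|^2=O(\eta^2)$. Every $\nu$ steps, estimate $\mathbb E_\zeta G(a_t;\zeta)$ from $b_0$ fresh samples. At the other steps, add the mean of $b$ fresh differences $G(a_t;\zeta)-G(a_{t-1};\zeta)$. The error is a sum of martingale differences, so its second moment is

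$$O\big(v^2/b_0+\nu\eta^2/b\big).\tag{5}$$

The first term is absent if restarts are exact.

**With a table.** Track each $g_i(w_t)$ by $u_t^i$. For (1), use $\nu=b=\lceil1/\eta\rceil$ and $b_0=b^2$. For (2), use $\nu=b=\lceil\sqrt n\rceil$ and exact restarts. By (5), both $u_t^i-g_i(w_t)$ and $u_t^i-u_{t-1}^i$ have second moment $O(\eta^2)$.

Obtain $z_t$ by tracking $G=\nabla g_i(w;\xi)^\top\nabla f_i(u^i)$ with the same parameters, where $i$ is uniform and $a=(w,u/\sqrt m)$. Its bias and its error are $O(\eta)$. The amortized cost per step is $O(m/\eta)$ for (1), and $O(m\sqrt n)$ after the first restart for (2).

**Without a table, problem (2).** Track $G(w;i)=\nabla g_i(w)^\top\nabla f_i(g_i(w))$, which can be computed exactly with $O(n)$ queries. Use exact restarts and $\nu=b=\lceil\sqrt m\rceil$. After the first restart, the amortized cost per step is $O(n\sqrt m)$.

**Without a table, problem (1).** Let $L=\lceil\log_2\eta^{-2}\rceil$. Draw a uniform $i$ and independent samples $\xi_0,\xi_1,\dots$, and put $Y_{-1}=0$ and

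$$Y_l=\nabla f_i\Big(2^{-l}\sum_{j=1}^{2^l}g_i(w;\xi_j)\Big),\qquad G_l=\nabla g_i(w;\xi_0)^\top(Y_l-Y_{l-1}).$$

Then $\sum_{l\le L}\mathbb EG_l$ is within $\eta$ of $\nabla F(w)$. Each $G_l$ costs $O(2^l)$ queries, has second moment $O(2^{-l})$, and is $O(1)$-Lipschitz in mean square.

Track level $l=L-j$ with $\nu=\lceil2^{j/2}\rceil$, $b=\lceil2^{3j/4}\rceil$ and $b_0=\lceil2^{5j/4}\rceil$. By (5), its root-mean-square error is $O(\eta2^{-j/8})$. Its amortized cost per step is $O(\eta^{-2}2^{-j/4})$. Both series in $j$ converge, so the sum of the trackers is a valid $z_t$, and the total cost is $O(\eta^{-4})$.

**Finite memory.** Averages are accumulated one sample at a time, and each Jacobian is multiplied by a stored vector as it arrives. The methods thus hold $O(\log(1/\eta))$ vectors in $\mathbb R^d$, and either $O(1)$ or $O(m)$ vectors in $\mathbb R^p$.

Round each stored vector to a maximal $\delta$-separated set, where $\delta$ is a large fixed power of $\eta/(mnB)$. Rounding errors enter the estimators additively, possibly after passing through $\nabla f_i$ and a sampled Jacobian. The rounded iterates remain adapted, with steps of length $O(\eta)$. All error bounds above therefore change by $O(\eta)$.

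The stored vectors have polynomially bounded second moments. By Markov's inequality, they all stay in the ball of radius $1/\delta$, except with probability $\eta$. In the exceptional case, output $0$, where $\|\nabla F\|\le1$. A net point in this ball takes $O(\log(1/\delta))$ bits per dimension. ∎

## Appendix E. Proof of Theorem 5

In this appendix, $k=\lfloor m/2\rfloor$ and $\alpha=1/200$. We first show that a short summary of $k$ signs does not help to predict a fresh random projection of them. The moment argument adapts the gap-Hamming analyses of Chakrabarti and Regev (2012) and Sherstov (2012).

**Lemma 6.** *There are universal $\delta,D_0>0$ such that the following holds for $D_0\le D\le\delta k$. Let $b\in\{0,1\}^{k\times n}$ be uniform, and put $\sigma_i=(-1)^{\sum_jb_{ij}}$. Independently, let $A\in\mathbb R^{D\times k}$ have i.i.d. $N(0,1/D)$ entries. A procedure receives $A$ and at most $\delta k$ bits of advice that depend only on $b$. It adaptively reads at most $\delta kn/100$ entries of $b$ and lists at most $e^{D/8}$ vectors. Then the probability that some listed vector is within $3\alpha$ of $A\sigma/\sqrt k$ is at most $1/20$.*

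**Proof.** Mark one uniformly random entry in each row. The procedure reads more than $\delta k$ marked entries with probability at most $1/100$. The marks and the unmarked entries are independent of $\sigma$. Conditioning on them, it suffices to treat a procedure whose advice depends on $\sigma$ and which reads at most $\delta k$ signs.

Consider the subsets of $\{\pm1\}^k$ obtained by fixing the advice and at most $\delta k$ signs. There are at most $e^{\eta k}$ of them, where $\eta\ge\delta$ and $\eta\to0$ as $\delta\to0$. For each $A$, the cube is partitioned into such sets, with a constant list on each part. Sets of density below $e^{-2\eta k}$ cover at most a fraction $e^{-\eta k}$ of the cube.

Fix one of the remaining sets $Y$. Let $\pi_Y(A)$ be the largest fraction of $Y$ that $A/\sqrt k$ maps into one ball of radius $3\alpha$. Put $L=\lceil4\eta k/D\rceil$, and draw $\sigma^0,\dots,\sigma^L$ independently from $Y$. Then

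$$\mathbb E\,\pi_Y^{L+1}\le\Pr\big(\|A(\sigma^l-\sigma^0)\|\le6\alpha\sqrt k\text{ for all }l\le L\big).$$

Let $P$ project onto the span of $\sigma^0,\dots,\sigma^{l-1}$. For uniform $\sigma$ and standard Gaussian $g$,

$$\mathbb E\,e^{\|P\sigma\|^2/4}=\mathbb E\,e^{\langle Pg,\sigma\rangle/\sqrt2}\le\mathbb E\,e^{\|Pg\|^2/4}\le2^{L/2}.$$

For small $\delta$, it follows that $\Pr(\|P\sigma^l\|^2>k/2)\le e^{2\eta k}2^{L/2}e^{-k/8}\le e^{-k/10}$.

Outside this event, condition on $\sigma^0,\dots,\sigma^l$ and the earlier images. Then $A\sigma^l/\sqrt k$ is Gaussian with covariance at least $I/(2D)$. Bounding its density shows that it falls in a given ball of radius $6\alpha$ with probability at most $(6\alpha\sqrt{2e})^D\le e^{-2D}$.

Multiplying over $l$ gives $\mathbb E\,\pi_Y^{L+1}\le(e^{-2D}+e^{-k/10})^L\le e^{-DL}$. By Markov's inequality,

$$\Pr(\pi_Y>e^{-D/4})\le e^{-DL/2}\le e^{-2\eta k}.$$

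After a union bound over $Y$, the success probability is at most $1/100+2e^{-\eta k}+e^{-D/8}\le1/20$. ∎

**One cell.** For a unit vector $v\in\mathbb R^D$, write $\hat y=y/\|y\|$ and define

$$q_v(y)=\rho_2(y)-\phi(\|y\|)\,\beta,\qquad\phi(t)=\int_0^t\min(2s,1)\,ds,\qquad\beta=\big(1-\|\hat y-v\|^2/\alpha^2\big)_+^2,$$

with $q_v(0)=0$ and $\rho_2$ as in Appendix C. Since $\phi(t)\le\min(t^2,t)$, this function is $C$-Lipschitz and $C$-smooth. It is also at least $-1/4$. We claim that, for a universal $c_1\in(0,1)$ and all $\kappa>0$,

$$\|\nabla q_v(y)\|\ge c_1\min(\|y\|,\|y-v\|,1),\qquad\|\nabla q_v(y)-\kappa v\|\ge c_1\kappa\ \text{ if }\|y\|\le\tfrac12.\tag{6}$$

By symmetry, it suffices to work in a plane containing $v$. Let $t=\|y\|$, and let $\varphi\in[0,\pi]$ be the angle between $y$ and $v$. The radial component of the gradient is $\min(t,2)-\min(2t,1)\beta$. The angular component is $-\phi(t)\beta'(\varphi)/t\ge0$, and it is positive when $0<\beta<1$.

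Hence the only critical points are $0$ and $v$. The Hessian at $v$ is positive definite. The gradient is homogeneous of degree one for $t\le1/2$, and has norm at least $1$ for $t\ge2$. Compactness gives the first bound in (6).

Now let $0<t\le1/2$. For $0<\varphi<\pi$, the vector $v$ has a negative angular component. For $\varphi\in\{0,\pi\}$, the gradient equals $-tv$. So the gradient is never a non-negative multiple of $v$. By homogeneity and compactness, its angle with $v$ is bounded below, which gives the second bound.

**The instance.** Let $D=\lceil C\log(mn)\rceil$ and $\gamma=\min(\alpha,c_1/4)$. Draw $b$ and independent matrices $A_1,\dots,A_T$ as in Lemma 6. Put $\bar a_t=A_t\sigma/\sqrt k$. Let $v_t$ be its nearest point in a fixed $\gamma$-net of the unit sphere, of size at most $(3/\gamma)^D$. Let $a_{t,i}$ be column $i$ of $A_t$, clipped to norm $2$. For $x\in(\mathbb R^D)^T$, define

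$$q=\sum_tq_{v_t}(x_t),\qquad W_t=\chi\Big(\frac{\sum_{j<t}\|x_j-v_j\|^2+\|x_t\|^2}{\alpha^2}\Big),\qquad h_i=-\sum_tW_t\,\langle a_{t,i},x_t\rangle.$$

The gates have disjoint supports, so $h_i$ is $C$-regular. Let $\Phi=q+\kappa k^{-1/2}\sum_i\sigma_ih_i$, for a small universal $\kappa$.

Call the draw *good* if no column is clipped and $\big|\|\bar a_t\|-1\big|\le\gamma$ for all $t$. For $T\le m$, this has probability at least $0.99$. On a good draw, $\|\bar a_t-v_t\|\le2\gamma$ and $\Phi=q-\kappa\sum_tW_t\langle\bar a_t,x_t\rangle$.

Suppose that the draw is good and $\|\nabla\Phi(x)\|\le c_1\kappa/4$. Then $\|\nabla q(x)\|\le C\kappa$. By (6), for small $\kappa$ the point $x$ is within $\alpha/4$ of some $x^*\in\prod_t\{0,v_t\}$. If $x^*$ had a first zero cell $t$, then $W_t$ would equal $1$ near $x$. This would give

$$\|\nabla_t\Phi(x)\|=\|\nabla q_{v_t}(x_t)-\kappa\bar a_t\|\ge c_1\kappa/2,$$

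a contradiction. Hence $\|x_t-v_t\|\le\alpha/4$ for every $t$.

For $i\le k$, set

$$g_i(w;j)=\arcsin\big(c_0\lambda^2\kappa\,h_i(w/\lambda)\big)+\pi nb_{ij}.$$

For the next $k$ blocks, set $g_i(w;j)=c_0\lambda^2k^{-1/2}q(w/\lambda)$. Any remaining block is zero. Since adding $\pi$ negates the sine,

$$F(w)=\frac km\,c_0\lambda^2k^{-1/2}\,\Phi(w/\lambda).$$

Take $\lambda=C\sqrt k\,\epsilon\le1$ and $T=\lfloor\sqrt k/\lambda^2\rfloor$. Then $TD\le d$, and we ignore the extra coordinates. The Jacobians are noiseless, and the scaling computation of Appendix C gives Assumptions 1 and 3 for small $c_0$. The constant in $\lambda$ is chosen so that $\|\nabla F(\lambda x)\|\le2\epsilon$ implies $\|\nabla\Phi(x)\|\le c_1\kappa/4$.

**The cells are found in order.** Suppose that the algorithm makes fewer than $T\delta kn/200\le m^2n$ inner queries. The outer functions are known, so we may assume that it makes no others. Treat its output as a final, unanswered query.

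A query $\lambda x$ *hits* cell $t$ if $x_t\ne0$ and $\|\hat x_t-v_t\|\le\alpha$. We split each two-point query into two single-point queries that share a memory state. This changes the query count by at most a factor of two, which we absorb in the final constant. If a query hits no cell $\ge t$, its answer depends only on $v_1,\dots,v_{t-1}$, on $A_1,\dots,A_t$, and on at most one entry of $b$.

Define an ideal run with a stage counter $t$, initially $1$. When a query hits cell $t$, first increment $t$. Then answer as if no cell $\ge t$ were hit. Stop if $t$ exceeds $T$. This run agrees with the true run until some query hits a cell beyond the current stage.

For such a cell $t'$, the vector $\bar a_{t'}\sim N(0,I/D)$ is independent of the ideal query. On a good draw, a hit requires $\|\bar a_{t'}-\hat x_{t'}\|\le3\alpha$, which has probability at most $e^{-D}$. So, with probability at least $0.98$, the draw is good and no query hits a cell beyond the current stage.

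**Most stages are long.** Call a stage *short* if it is completed after at most $\delta kn/100$ answers. Fix $t$, and condition on the seed and on $A_1,\dots,A_{t-1}$. Take as advice the vectors $v_1,\dots,v_{t-1}$, the index of the query that begins stage $t$, and the memory state that issues it. Use a special symbol if the stage never begins.

This advice depends only on $b$. Its length is at most $M+O(TD)\le\delta k$, because $M,d\le cm$. Given the advice and $A_t$, we can replay the round containing that query and continue the ideal run, assuming that cell $t$ is not hit. Each answer costs at most one read of $b$, and we list the directions $\hat x_t$ of the queries. By Lemma 6, the probability that the draw is good and stage $t$ is short is at most $1/20$.

By Markov's inequality, with probability at least $0.88$ the draw is good, no cell is hit early, and at most half of the stages are short. An output with $\|\nabla F\|\le2\epsilon$ hits every cell, so it would complete all $T$ stages. That takes at least $T\delta kn/200$ answers, which exceeds the budget.

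Thus $\mathbb E\|\nabla F(\hat w)\|>\epsilon$ on some fixed instance. Finally, $Tkn=\Omega(n\sqrt m\,\epsilon^{-2})$. ∎
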